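# Distance Balancing for Off-Policy Policy Evaluation: Separating the Horizon from the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study off-policy estimation of individual policy values when the behavior policy is unknown and the dynamics are deterministic and Lipschitz in some representation. Existing guarantees add up $H$ one-step errors, so accuracy $\epsilon$ requires resolving the state space at scale $\epsilon/H$. In dimension $d$ this takes about $(H/\epsilon)^d$ trajectories. We prove that $\widetilde O(CH^2N(\epsilon))$ trajectories suffice, where $C$ is the concentrability coefficient and $N(\epsilon)$ is the covering number of the *initial* states at the *target* accuracy. The result holds in every metric space and allows the representation to be learned. The estimator is a linear program that balances mean distances to the logged states. A lower bound matches the dependence on $C$, $H$ and $N$ up to logarithms, even when the behavior policy is known. For Euclidean representations, $H^2$ can be replaced by $\sqrt H$ times the dimension. For stochastic dynamics, the exponent of $H$ must grow with the dimension.

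## 1 Introduction

Off-policy policy evaluation (OPPE) asks how an evaluation policy would perform, using only trajectories logged under another policy. In applications such as medicine, the behavior policy is rarely known. One also wants the value for each initial state, the *individual policy value*, and not only its population average.

Liu et al. [1] posed this problem and proposed to solve it by balancing. They learn a representation in which two state distributions are close in an integral probability metric (IPM). They single out deterministic dynamics with long horizons as a common and difficult case. Their bound, however, divides by the probability that a whole logged prefix agrees with the evaluation policy, which typically decays exponentially with time. They name long horizons as a remaining concern.

The exponential factor can be avoided by stitching together transitions from different trajectories. In a continuous state space this has its own cost. Each stitch moves to a nearby state, and the Simulation Lemma [2] charges for every move. A total error of $\epsilon$ then calls for neighbors within $\epsilon/H$, so the horizon is raised to the power of the dimension. In six dimensions, doubling the horizon multiplies the required data by $64$.

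We show that this cost is avoidable, and that a suitable form of balancing removes it. We follow a weighted cloud of logged states. At each step we move the weight onto transitions that agree with the evaluation policy, keeping the cloud's mean distance to every logged state almost unchanged. The old and new clouds may be far apart in Wasserstein distance, and we make no attempt to learn the one-step dynamics to accuracy $\epsilon/H$. Even so, the errors do not accumulate.

The table lists the number of trajectories needed for error $O(\epsilon)$ on most individuals, omitting logarithms.

| Setting | Trajectories | Source |
|---|---|---|
| Summing one-step errors | $C\,N(\epsilon/H)$ | arguments of [2–7] |
| Deterministic, any metric, learned representation | $C\,H^2N(\epsilon)$ suffice | Theorem 1, Corollary 1 |
| Deterministic, known representation and behavior policy | $C\,H^2N(\epsilon)$ are necessary | Theorem 3 |
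| Deterministic, Euclidean representation of dimension $d_z$ | $C\,d_z\sqrt H\,N(\epsilon)$ suffice | Theorem 2 |
| Stochastic, dimension $d$ | $H^{(d-1)/2}\epsilon^{-d/2}$ are necessary | Proposition 1 |

The second and third rows are our main result. They determine the minimax cost of evaluating deterministic Lipschitz systems in terms of $C$, $H$ and $N$.

## 2 Related Work

Three lines of work are closest to ours. The first uses smoothness. Fonteneau et al. [3] stitch logged transitions, and Asadi et al. [4] propagate the errors of Lipschitz models. For deterministic MDPs with an $\eta$-Lipschitz value function, Tang et al. [5] obtain intervals of width at most $2\eta\varepsilon_X/(1-\gamma)$, where $\varepsilon_X$ is the covering radius of the data. Pavse and Hanna [6] obtain error $2\epsilon/(1-\gamma)$ after aggregating at radius $\epsilon$ in a behavioral metric. Dann et al. [7] give a recent Wasserstein guarantee for learned simulators. All these bounds accumulate a one-step error over the horizon.

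The second line uses balance. Liu et al. [1] extend the representation balancing of Shalit et al. [8] to MDPs. Balancing weights appear in [9, 10] and in the recent Q-MMR algorithm of Li and Jiang [11], which also matches weighted samples between consecutive steps. These guarantees balance against a class containing the true value function. For Lipschitz values the resulting IPM is the Wasserstein distance, which leads back to the scale $\epsilon/H$. Our test functions are just $n$ distance functions, and their span need not contain the value function. Distances have been used for one-step balancing by Huling and Mak [12].

The third line obtains polynomial dependence on the horizon from function classes that model density ratios and values [13, 14, 15]. We assume no such class.

Our stability condition is the defining equation of the on-policy bisimulation metric [16], relaxed to an inequality. Averaging a distance over independent pairs appears in [17, 6] and, much earlier, in Kruzhkov's doubling of variables [18]. Our main lower bound uses the information-percolation method of Polyanskiy and Wu [19] and Abbe and Boix-Adserà [20]. It hides latent states in a large observation space, as Jia et al. [21] do. Proposition 1 adapts an argument of Robins and Ritov [22].

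## 3 Preliminaries: Notation and Setting

Consider an undiscounted MDP with horizon $H$, a standard Borel state space, and initial distribution $p_0$ on a set $\mathcal S_0$. Dynamics and rewards may depend on time. The evaluation policy $\pi$ is deterministic. We write $P_\pi$ for the law of a trajectory $\tau$ under $\pi$, and define

$$G(\tau)=\sum_{t=0}^{H-1}r_t,\qquad V^\pi(s)=\mathbb E_\pi[G\mid s_0=s].$$

A step-$t$ *transition* is a triple $(s_t,r_t,s_{t+1})$.

We observe $n$ i.i.d. trajectories from a behavior policy $\mu$. Step $t$ of trajectory $i$ is *matched* if $a_t^{(i)}=\pi(s_t^{(i)})$, whatever the earlier actions were. Let $I_t$ be the set of such $i$. We make two standard assumptions.

1. **Ignorability.** Given the past and the current action, the reward and next state follow the MDP.
2. **Coverage.** For every $t$ and every measurable set $A$, $\;P_\pi(s_t\in A)\le C\,P_\mu(s_t\in A,\ a_t=\pi(s_t))$.

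A *representation* $\phi$ is a sequence of measurable maps $\phi_0,\dots,\phi_{H-1}$ into separable metric spaces. Let $\rho_t(s,\tilde s)$ be the distance between $\phi_t(s)$ and $\phi_t(\tilde s)$, and put $\rho_H=0$. Let $N_\phi(\epsilon)$ be the smallest number of measurable sets of $\rho_0$-diameter at most $\epsilon$ that partition $\mathcal S_0$. Fix a tolerance $\zeta\ge0$. The main case is $\zeta=0$.

**Definition 1.** Two step-$t$ transitions $(s,r,s')$ and $(\tilde s,\tilde r,\tilde s')$ are *compatible* if

$$|r-\tilde r|+\rho_{t+1}(s',\tilde s')\le\rho_t(s,\tilde s)+\zeta. \tag{1}$$

The representation is *stable* if, for every $t$, any two transitions that can result from following $\pi$ at step $t$, from any states, are compatible. It is *consistent* if, for every $t$, any two matched step-$t$ transitions in the data are compatible.

A stable representation is consistent, and consistency can be checked from the data.

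Suppose that under $\pi$ the next state and reward are deterministic, with Lipschitz constants $\lambda_f$ and $\lambda_r$ in some metric. Multiplying that metric by $\lambda_r\sum_{k=0}^{H-1-t}\lambda_f^k$ at step $t$ gives a stable representation with $\zeta=0$. This factor is the usual Lipschitz bound on the value function, so our distances are measured in units of value. Stability also allows arbitrary randomness in features that $\phi$ ignores, and $\zeta>0$ allows small noise or misspecification.

Throughout, $c$ denotes a positive absolute constant that may change between occurrences.

## 4 Generalization Error Bound for Distance Balancing

We first bound the error of an arbitrary weighting of the data. The bound will then serve as our objective.

**Definition 2.** Weights $w=(w_0,\dots,w_{H-1})$ are *admissible* if each $w_t\in\mathbb R^n$ is a probability vector supported on $I_t$. Their estimated return is $\widehat G(w)=\sum_{t,i}w_{t,i}\,r_t^{(i)}$. Let $D_t$ be the $n\times n$ matrix with entries $\rho_t(s_t^{(i)},s_t^{(j)})$. For an initial state $s$, define

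$$\mathrm{IPM}_t(w)=\|D_t(w_t-w_{t-1})\|_\infty,\qquad J_s(w)=\sum_iw_{0,i}\,\rho_0(s,s_0^{(i)})+\sum_{t=1}^{H-1}\mathrm{IPM}_t(w).$$

Both $w_{t-1}$ and $w_t$ are distributions over the logged states at time $t$. The first describes where the cloud has arrived, and the second where it departs from. $\mathrm{IPM}_t$ compares them using the test functions $\rho_t(\cdot,s_t^{(j)})$.

The following lemma takes the place of the Simulation Lemma.

**Lemma 1.** If $\phi$ is consistent, then for every $s$ and all admissible $w$ and $v$,

$$|\widehat G(w)-\widehat G(v)|\le J_s(w)+J_s(v)+H\zeta.$$

*Proof.* Average (1) over pairs $(i,j)$ with weights $w_{t,i}v_{t,j}$. This gives

$$\Big|\sum_i(w_{t,i}-v_{t,i})r_t^{(i)}\Big|+w_t^\top D_{t+1}v_t\le w_t^\top D_tv_t+\zeta.$$

For $1\le t\le H-1$,

$$w_t^\top D_tv_t-w_{t-1}^\top D_tv_{t-1}=(w_t-w_{t-1})^\top D_tv_t+w_{t-1}^\top D_t(v_t-v_{t-1})\le\mathrm{IPM}_t(w)+\mathrm{IPM}_t(v).$$

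Sum over $t$ and use $D_H=0$. Finally, bound $w_0^\top D_0v_0$ by the triangle inequality through $s$. ∎

Thus any two well-balanced clouds report nearly the same return. It is enough that one accurate, well-balanced cloud exists. The estimator does not have to identify it.

**Theorem 1.** Let $\Phi$ be a finite class of representations. Fix $\delta\in(0,1)$ and positive scales $h,\epsilon$ with $H\zeta\le h\le\epsilon$. Put $L=\log(11n^2H|\Phi|/\delta)$. With probability at least $1-\delta$, the following holds for every consistent $\phi\in\Phi$.

Outside a set of trajectories of $P_\pi$-probability at most

$$\frac{24\,CL}{n}\left[\kappa\,N_\phi(h)+\Big(\frac{Hh}{\epsilon}\Big)^2N_\phi(\epsilon)\right], \tag{2}$$

every trajectory $\tau$, with initial state $s_0$, satisfies:

1. $|\widehat G(w)-G(\tau)|\le J_{s_0}(w)+24\epsilon$ for all admissible $w$.
2. $J_{s_0}(w)\le11\epsilon$ for some admissible $w$.

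Here $\kappa=1$ if $\phi$ is stable, and $\kappa=H$ otherwise.

**(Proof Sketch)** Take $h=\epsilon$, and consider the individuals who start in one cell of diameter $\epsilon$. Under $\pi$ they stay within $O(\epsilon)$ of one another. By coverage, the matched data at each step contain a hidden sample from this cohort, typically of size $m\approx n/(CN_\phi(\epsilon))$. Let $v_t$ be uniform on that sample.

Each test function varies by $O(\epsilon)$ over the cohort, and there are only $n$ of them. Hence $\mathrm{IPM}_t(v)=O(\epsilon\sqrt{L/m})$, in any dimension. When $m\approx H^2L$ these terms sum to $O(\epsilon)$, and Lemma 1 transfers the accuracy of $v$ to every other balanced weighting. Appendix A gives the full proof. ∎

The theorem concerns the return that an individual would actually obtain. By Jensen's inequality, a mean squared error bound against $G$ is also one against $V^\pi$. Covering numbers at times $t\ge1$ do not appear, nor does the probability that a logged prefix agrees with $\pi$.

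For a stable representation, the choice $h=\epsilon/H$ recovers the familiar requirement $n\approx CN_\phi(\epsilon/H)$. The choice $h=\epsilon$ uses no information about scales finer than $\epsilon$. It gives a finite bound even when $N_\phi(\epsilon/2)=\infty$.

## 5 Algorithm for Distance Balancing

The algorithm minimizes the bound of Theorem 1.

1. Discard the inconsistent members of $\Phi$. Among the rest, choose one with the smallest covering number.
2. For a query state $s$, compute $\widehat w\in\arg\min_wJ_s(w)$ over admissible weights, and output $\widehat V(s)=\widehat G(\widehat w)$.

Ties are broken by a fixed rule, and the output is $0$ if some $I_t$ is empty. Step 2 is a linear program with $O(nH)$ variables and constraints. It has no tuning parameter and uses neither $\mu$ nor $C$.

By Theorem 1, $|\widehat V(s_0)-G|\le35\epsilon$ outside a set of probability (2). Taking $h=\epsilon$ gives the following.

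**Corollary 1.** Suppose $\Phi$ contains a stable representation $\phi^*$, and $\epsilon\ge H\zeta$. With probability at least $1-\delta$,

$$P_\pi\big(|\widehat V(s_0)-G|>35\epsilon\big)\le\frac{48\,C\,H^2\,N_{\phi^*}(\epsilon)\,L}{n}.$$

Using all scales at once bounds the individual mean squared error studied in [1].

**Corollary 2.** Let $\zeta=0$. Suppose returns lie in $[0,R]$, and clip $\widehat V$ to this interval. Suppose $N_\phi(\epsilon)\le(R/\epsilon)^d$ for all $\phi\in\Phi$ and $\epsilon\le R$, where $d\ge3$. With probability at least $1-\delta$, step 2 with any consistent $\phi\in\Phi$ satisfies

$$\mathbb E_{s_0}\big[\widehat V(s_0)-V^\pi(s_0)\big]^2\le cR^2H^{4/d}\Big(\frac{CL}{n}\Big)^{2/d}.$$

If $\phi$ is stable, $H^{4/d}$ can be replaced by $H^{4/(d+2)}$.

Summing one-step errors gives the factor $H^2$ in this bound. Ours is smaller, and its exponent tends to zero as the dimension grows.

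The geometry of the representation can help further. Suppose $z_t=\phi_t(s_t)$ lies in Euclidean space $\mathbb R^{d_z}$. Starting from $y_0=\phi_0(s)$, define

$$y_{t+1}=\arg\min_y\Psi_t(y),\qquad\Psi_t(y)=\max_{i\in I_t}\Big\{\|y-z_{t+1}^{(i)}\|^2-\|y_t-z_t^{(i)}\|^2\Big\}.$$

Let $\widetilde V(s)$ be the sum over $t$ of the reward of the matched transition whose $z_t^{(i)}$ is nearest to $y_t$.

**Theorem 2.** Suppose any two step-$t$ transitions that can result from following $\pi$ satisfy

$$\|z_{t+1}-\tilde z_{t+1}\|\le\|z_t-\tilde z_t\|\quad(t\le H-2),\qquad|r_t-\tilde r_t|\le\lambda_t\|z_t-\tilde z_t\|,$$

where $\sum_t\lambda_t\le1$. For each $\epsilon>0$, with probability at least $1-\delta$,

$$P_\pi\big(|\widetilde V(s_0)-G|>5\epsilon\big)\le\frac{c\,C\sqrt H\,N_\phi(\epsilon)}{n}\Big(d_z\log(4H)+\log\frac{nH}{\delta}\Big).$$

Every deterministic system that is Lipschitz in the Euclidean norm takes this form after a time-dependent rescaling.

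## 6 Lower Bounds

### 6.1 Deterministic dynamics

Without a restriction on the geometry, the factor $H^2$ is necessary.

**Theorem 3.** Let $\epsilon>0$, $C\ge16$ and $N\ge1$, and put $\ell=\lceil\log_2(100nH)\rceil$. Suppose $H>\ell$ and $n\ge CN\ell$. There is a family of two-action MDPs on a common cube with the sup norm, sharing $p_0$, $\pi$ and the uniformly random behavior policy, with these properties:

1. Under $\pi$ the transitions and rewards are deterministic, and the identity representation is stable with $\zeta=0$.
2. Coverage holds with constant $C$, and $N_{\mathrm{id}}(\epsilon)\le N$.
3. For every estimator there is a member of the family on which, with probability at least $0.4$, the error is at least
$$c\,\epsilon\left(1+\frac{H}{\ell^{5/2}}\sqrt{\frac{CN}{n}}\right)$$
for at least half of the initial states.

The same lower bound holds for estimating the average policy value.

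**(Proof Sketch)** The logs contain two populations, $A$ and $B$, with different final rewards. One contains the true cohort, and the other is a decoy fed by the non-evaluation action. The dynamics never increase a distance, so the populations can separate only by replacing their members.

In each epoch, both populations acquire a new group that lies slightly farther from the other's old group. The true population then keeps its old group, while the decoy keeps its new one. Random offsets in the pairwise distances hide shifts of order $\epsilon\sqrt{CN/n}$, up to logarithms. A percolation argument shows that after $O(\ell^2)$ steps, the data no longer reveal which population kept its old group. There are about $H/\ell^2$ epochs. Appendix C gives the full proof. ∎

**Corollary 3.** Consider MDPs with coverage $C\ge16$ and a known representation that is stable with $\zeta=0$ and has $N_\phi(\epsilon)\le N$. Suppose $H>\ell$ and $n\ge cCN\ell$ for a large enough $c$. Then the smallest error that can be guaranteed for $90\%$ of individuals, with probability $0.9$, is

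$$\epsilon\Big(1+H\sqrt{CN/n}\Big),$$

up to constants and powers of $\ell$.

Now suppose instead that the initial states lie in $[0,1]^d$ with the sup norm, where $d\ge3$, and that later metrics are unrestricted. For fixed $C$ and accuracy, the optimal exponent of $H$ in the sample complexity lies between $2-\frac{12}{d+4}$ and $2-\frac4{d+2}$.

### 6.2 Stochastic dynamics

The usual stochastic version of (1) replaces the distance between next states by the Wasserstein distance between their laws. Under that weaker condition, no bound like Corollary 1 is possible.

**Proposition 1.** Let $k=\lceil(1000n^2H)^{1/d}\rceil$. There is a family of MDPs and behavior policies on a subset of $[0,1]^d$, with $C\le3$, such that

$$|r_t(s)-r_t(\tilde s)|+W_1\big(T_t(\cdot\mid s,\pi(s)),\,T_t(\cdot\mid\tilde s,\pi(\tilde s))\big)\le\|s-\tilde s\|_\infty.$$

Every estimator of the average value that is not given $\mu$ has error at least $H/(12k)$, with probability at least $0.4$, on some member of the family. Thus accuracy $\epsilon$ requires $n=\Omega_d(H^{(d-1)/2}\epsilon^{-d/2})$.

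## 7 Discussion and Conclusion

For deterministic Lipschitz systems with coverage, the initial states need only be resolved at the accuracy one wants for the answer. The horizon contributes a separate factor of $H^2$, which is optimal over metric spaces. This is achieved by balancing in a learned representation, with test functions that need not include the value function.

The results have limits. Stability concerns the closed-loop system, so a discontinuous policy needs a representation that separates states with different futures. The learned-representation guarantee assumes nearly noiseless rewards; Appendix B treats reward noise for a known representation. Our hard instances are high-dimensional after the first step. We have not determined the exact exponent for a fixed initial dimension, or whether $\sqrt H$ is optimal in Euclidean space.

## References

[1] Y. Liu, O. Gottesman, A. Raghu, M. Komorowski, A. Faisal, F. Doshi-Velez, E. Brunskill. Representation balancing MDPs for off-policy policy evaluation. NeurIPS, 2018.

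[2] M. Kearns, S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 2002.

[3] R. Fonteneau, S. Murphy, L. Wehenkel, D. Ernst. Model-free Monte Carlo-like policy evaluation. AISTATS, 2010.

[4] K. Asadi, D. Misra, M. Littman. Lipschitz continuity in model-based reinforcement learning. ICML, 2018.

[5] Z. Tang, Y. Feng, N. Zhang, J. Peng, Q. Liu. Off-policy interval estimation with Lipschitz value iteration. NeurIPS, 2020.

[6] B. Pavse, J. Hanna. State-action similarity-based representations for off-policy evaluation. NeurIPS, 2023.

[7] C. Dann, Y. Mansour, M. Mohri. Theoretical foundations and effective algorithms for policy-aware simulator learning. arXiv:2605.29032, 2026.

[8] U. Shalit, F. Johansson, D. Sontag. Estimating individual treatment effect: generalization bounds and algorithms. ICML, 2017.

[9] N. Kallus. Balanced policy evaluation and learning. NeurIPS, 2018.

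[10] D. Viviano, J. Bradic. Dynamic covariate balancing. arXiv:2103.01280, 2021.

[11] X. Li, N. Jiang. Q-MMR: off-policy evaluation via recursive reweighting and moment matching. arXiv:2605.06474, 2026.

[12] J. Huling, S. Mak. Energy balancing of covariate distributions. *Journal of Causal Inference*, 2024.

[13] Q. Liu, L. Li, Z. Tang, D. Zhou. Breaking the curse of horizon: infinite-horizon off-policy estimation. NeurIPS, 2018.

[14] A. Huang, N. Jiang. Beyond the return: off-policy function estimation under user-specified error-measuring distributions. NeurIPS, 2022.

[15] L. van der Laan, N. Kallus. Fitted Q-evaluation without Bellman completeness via occupancy weighting. arXiv:2512.23805.

[16] P. S. Castro. Scalable methods for computing state similarity in deterministic Markov decision processes. AAAI, 2020.

[17] P. S. Castro, T. Kastner, P. Panangaden, M. Rowland. MICo: improved representations via sampling-based state similarity for Markov decision processes. NeurIPS, 2021.

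[18] S. N. Kruzhkov. First order quasilinear equations in several independent variables. *Mat. Sbornik*, 1970.

[19] Y. Polyanskiy, Y. Wu. Application of the information-percolation method to reconstruction problems on graphs. *Mathematical Statistics and Learning*, 2020.

[20] E. Abbe, E. Boix-Adserà. An information-percolation bound for spin synchronization on general graphs. *Annals of Applied Probability*, 2020.

[21] Z. Jia, A. Rakhlin, A. Sekhari, C.-Y. Wei. Offline reinforcement learning: role of state aggregation and trajectory data. COLT, 2024.

[22] J. Robins, Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 1997.

[23] M. Kirszbraun. Über die zusammenziehende und Lipschitzsche Transformationen. *Fundamenta Mathematicae*, 1934.

[24] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 1989.

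[25] R. Wenocur, R. Dudley. Some special Vapnik–Chervonenkis classes. *Discrete Mathematics*, 1981.

## A Proofs of Section 4

We use the Chernoff bound that a binomial variable with mean $x$ is at most $x/2$ with probability at most $e^{-x/8}$.

**Lemma 2.** On an enlarged probability space, each logged trajectory $i$ can be given *marks* $\tau_0^{(i)},\dots,\tau_{H-1}^{(i)}$, each a trajectory or the symbol $\perp$, such that:

1. The logged trajectories, together with their marks, are i.i.d. over $i$.
2. $\Pr(\tau_t^{(i)}\in E)=P_\pi(E)/C$ for every measurable set $E$ of trajectories.
3. If $\tau_t^{(i)}\ne\perp$, then $i\in I_t$, and the step-$t$ transition of $\tau_t^{(i)}$ is the logged one.

*Proof.* Let $g_t\le C$ be the density of $P_\pi(s_t\in\cdot)$ with respect to $P_\mu(s_t\in\cdot,\ a_t=\pi(s_t))$. Accept a matched transition with probability $g_t(s_t^{(i)})/C$, using fresh randomness. By ignorability, accepted transitions have sub-probability law equal to $1/C$ times the step-$t$ marginal of $P_\pi$. Complete an accepted transition to a trajectory by sampling from $P_\pi$ conditioned on that transition. In all other cases use $\perp$. ∎

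Marks are used only in the analysis. We do not need them to be independent across steps.

### Proof of Theorem 1

Fix $\phi\in\Phi$ and write $N=N_\phi$. We may assume $N(h)\le n$, since otherwise (2) exceeds one.

**Step 1: cells.** Partition $\mathcal S_0$ into $N(h)$ *fine cells* of diameter at most $h$. Take also a partition into $N(\epsilon)$ sets of diameter at most $\epsilon$, and assign each fine cell to one of these sets that it meets. The nonempty unions so formed are the *coarse cells*. There are at most $\min\{N(\epsilon),N(h)\}$ of them, and each has diameter at most $\epsilon+2h\le3\epsilon$. We ignore cells of $p_0$-measure zero.

**Step 2: consistency generalizes.** Call two trajectories compatible if they are compatible at every step. In that case, summing (1) gives

$$\sum_{u<t}|r_u-\tilde r_u|+\rho_t(s_t,\tilde s_t)\le\rho_0(s_0,\tilde s_0)+h,\qquad0\le t\le H. \tag{3}$$

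For a fine or coarse cell $A$, let $\beta(A)$ be the probability that two independent draws from $P_\pi(\cdot\mid s_0\in A)$ are incompatible.

Suppose $p_0(A)\beta(A)>8CHL/n$. At some step $t$, the probability of incompatibility is $\beta_t\ge\beta(A)/H$. The number of step-$t$ marks starting in $A$ is binomial with mean $x=np_0(A)/C$, and $x\ge x\beta_t>8L$. Except with probability $e^{-L}$, these marks form at least $\lfloor x/4\rfloor\ge x/8$ disjoint pairs. Given their indices, they are i.i.d. from $P_\pi(\cdot\mid s_0\in A)$. So all the pairs are compatible at step $t$ with probability at most $e^{-x\beta_t/8}\le e^{-L}$.

Hence, except with probability $4ne^{-L}$, either $\phi$ is inconsistent or

$$p_0(A)\beta(A)\le8CHL/n\quad\text{for every cell }A. \tag{4}$$

By Fubini's theorem, each cell $A$ has an *anchor*: a trajectory starting in $A$ that is incompatible with a draw from $P_\pi(\cdot\mid s_0\in A)$ with probability at most $\beta(A)$. Anchors do not depend on the data. Call a trajectory *regular* if it is compatible with the anchors of both its fine cell and its coarse cell.

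Under (4), irregular trajectories have probability at most $16CHLN(h)/n$. If $\phi$ is stable, they have probability zero. By (3), regular trajectories have two properties:

- **(a)** Within one fine cell, each of the quantities $r_t$ and $\rho_t(s_t,y)$, for any fixed state $y$, ranges over an interval of length at most $4h$.
- **(b)** Within one coarse cell, any two returns differ by at most $2(3\epsilon+h)\le8\epsilon$.

**Step 3: comparison weights.** For a fine cell $Q$, let $p(Q)=P_\pi(\text{regular},\,s_0\in Q)$, and let $P^Q$ be $P_\pi$ conditioned on this event. Call $Q$ *heavy* if $np(Q)/C\ge8L$, and in that case put $k_Q=\lceil np(Q)/(2C)\rceil$.

For a coarse cell $K$, let $m_K$ be the sum of $k_Q$ over its heavy cells. Call $K$ *rich* if $m_K\ge L(Hh/\epsilon)^2$. A rich cell contains a heavy cell, so it also has $m_K\ge4L$.

Regular trajectories in non-heavy fine cells have probability at most $8CLN(h)/n$. Those in the heavy cells of a given $K$ have probability at most $2Cm_K/n$. So under (4), the trajectories that are irregular or start outside the rich cells have probability at most

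$$\frac{CL}{n}\Big[(16H+8)N(h)+2(Hh/\epsilon)^2N(\epsilon)\Big].$$

The term $16H$ is absent if $\phi$ is stable. In both cases this is at most (2), and these trajectories form the exceptional set.

Give index $i$ the *label* $Q$ at step $t$ if $\tau_t^{(i)}$ is regular and starts in $Q$. Except with probability $nHe^{-L}$, every heavy $Q$ labels at least $k_Q$ indices at every step.

For a rich $K$, let $v_t$ put weight $1/m_K$ on the first $k_Q$ indices labeled $Q$ at step $t$, for each heavy $Q\subset K$. These weights are admissible. Define the trajectory law

$$\nu=\sum_Q\frac{k_Q}{m_K}P^Q,$$

which is the same for all steps.

**Step 4: the comparison weights are balanced.** Fix a rich $K$, a step $1\le t\le H-1$, an index $j$, and $u\in\{t-1,t\}$. Condition on all labels at step $u$, and on trajectory $j$ with its marks. This fixes $v_u$ and $y=s_t^{(j)}$.

The selected step-$u$ marks with $i\ne j$ are conditionally independent, each with the law $P^Q$ of its label. For either value of $u$, the logged state $s_t^{(i)}$ is the time-$t$ state of the mark. By (a), the term $i=j$, if present, differs from its cell mean by at most $4h$.

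Apply Hoeffding's inequality to the other terms, again using (a). Except with probability $2e^{-L}$,

$$\Big|\sum_iv_{u,i}\,\rho_t(s_t^{(i)},y)-\mathbb E_\nu\rho_t(s_t,y)\Big|\le4h\Big(\sqrt{\frac{L}{2m_K}}+\frac1{m_K}\Big)\le4h\sqrt{\frac L{m_K}}\le\frac{4\epsilon}H.$$

The middle inequality uses $m_K\ge4L$ and $L\ge2$. The centering term is the same for both values of $u$. So when these events hold for all $j$, we have $\mathrm{IPM}_t(v)\le8\epsilon/H$. Since $v_0$ is supported on states in $K$,

$$J_s(v)\le3\epsilon+8\epsilon=11\epsilon\quad\text{for every }s\in K.$$

**Step 5: conclusion.** By the same use of Hoeffding's inequality, for each $t$ we have $|\sum_iv_{t,i}r_t^{(i)}-\mathbb E_\nu r_t|\le4\epsilon/H$, except with probability $2e^{-L}$. Thus $|\widehat G(v)-\mathbb E_\nu G|\le4\epsilon$. By (b), $|\widehat G(v)-G(\tau)|\le12\epsilon$ for every regular $\tau$ starting in $K$.

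If $\phi$ is consistent, Lemma 1 now gives, for every admissible $w$,

$$|\widehat G(w)-G(\tau)|\le J_{s_0}(w)+11\epsilon+H\zeta+12\epsilon\le J_{s_0}(w)+24\epsilon.$$

The failure probabilities in Steps 2–5 total at most $(4n+nH+4n^2H+2nH)e^{-L}\le\delta/|\Phi|$. A union bound over $\Phi$ completes the proof. ∎

## B Proofs of Section 5

### B.1 Proof of Corollary 2

In general, take $h=\epsilon$ and $\Gamma=H^2$. For stable $\phi$, take $h=\epsilon H^{-2/(d+2)}$ and $\Gamma=H^{2d/(d+2)}$. In both cases the bracket in (2) is at most $2\Gamma(R/\epsilon)^d$.

Apply Theorem 1, with both choices of $h$, at every scale $\epsilon=2^{-k}R$ with $0\le k\le\log_2n$. Use confidence parameter $\delta/(2n)$, which at most doubles $L$. At all these scales,

$$P_\pi\big(|\widehat V(s_0)-G|>35\epsilon\big)\le(\epsilon_*/\epsilon)^d,\qquad\epsilon_*=R\,(96CL\Gamma/n)^{1/d}.$$

If $\epsilon_*\ge R$, the claim is trivial. Otherwise, since $\epsilon_*\ge R/n$ and the error never exceeds $R$, summing over the dyadic scales in $[\epsilon_*,R]$ gives

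$$\mathbb E_\pi\big[\widehat V(s_0)-G\big]^2\le c\epsilon_*^2+c\sum_\epsilon\epsilon^2(\epsilon_*/\epsilon)^d\le c\epsilon_*^2.$$

The last step uses $d\ge3$. Jensen's inequality replaces $G$ by $V^\pi(s_0)$. ∎

### B.2 Reward noise

Suppose $\Phi=\{\phi\}$ with $\phi$ stable. Suppose each reward is observed with an added centered $\sigma$-sub-Gaussian error, independent of everything else. Add the penalty $\sigma\sqrt{2L}\,\|w\|_2$ to $J_s$, where $\|w\|_2^2=\sum_{t,i}w_{t,i}^2$.

The minimizer does not depend on the noise. So for each $s$, the noise in $\widehat G(\widehat w)$ exceeds the penalty with probability at most $2e^{-L}$. By Markov's inequality, with probability at least $1-\delta$, such states $s$ have $p_0$-measure at most $1/n$.

In Step 3, require also that rich cells have $m_K\ge2LH\sigma^2/\epsilon^2$. Since $\|v\|_2^2=H/m_K$, the penalty of $v$ is then at most $\epsilon$. With probability at least $1-2\delta$, the error is therefore at most $36\epsilon$ outside a set whose probability is at most (2) plus

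$$\frac{4CLH\sigma^2N_\phi(\epsilon)}{n\epsilon^2}+\frac1n.$$

### B.3 Proof of Theorem 2

We use three classical facts.

- A 1-Lipschitz map from a subset of a Euclidean space into a Euclidean space has a 1-Lipschitz extension to the whole space [23].
- If $g_0$ is fixed and $g$ ranges over a $k$-dimensional space of functions, the sets $\{g_0+g>0\}$ have VC dimension at most $k$ [25].
- For a class of VC dimension $k$ and $\beta\le1/2$, a sample of $c\beta^{-1}(k\log(1/\beta)+\log(1/\delta'))$ i.i.d. points meets every set of probability greater than $\beta$, with probability at least $1-\delta'$ [24].

Assume $N_\phi(\epsilon)\le n$, as otherwise there is nothing to prove. Partition $\mathcal S_0$ into $N_\phi(\epsilon)$ cells of diameter at most $\epsilon$, and put $\beta=1/(4\sqrt H)$. Discard the cells with

$$p_0(K)<\frac{cC\sqrt H}n\Big(d_z\log(4H)+\log\frac{nH}\delta\Big).$$

These account for the exceptional probability in the theorem.

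The sets $\{(z,z'):\|y'-z'\|^2-\|y-z\|^2>a\}$, indexed by $y,y',a$, have VC dimension at most $2d_z+1$. By Lemma 2, the Chernoff bound and the third fact, the following holds with probability at least $1-\delta$. For every remaining cell $K$ and every step, some mark starts in $K$, and the marks meet every such set whose probability under $P_\pi(\cdot\mid s_0\in K)$ exceeds $\beta$.

Fix a query in a remaining cell $K$. Let $e_t^2=\mathbb E_\pi[\|y_t-z_t\|^2\mid s_0\in K]$, so that $e_0\le\epsilon$. Trajectories from $K$ stay within $\epsilon$ of one another, so each satisfies $\|y_t-z_t\|\le e_t+\epsilon$.

By the first fact, there is a point $y^*$ with $\|y^*-z'\|\le\|y_t-z\|$ for every possible step-$t$ transition $z\to z'$. In particular $\Psi_t(y^*)\le0$. Put $g=\|y_{t+1}-y^*\|$. Since $\Psi_t(y)-\|y\|^2$ is convex, its minimizer satisfies $\Psi_t(y_{t+1})\le\Psi_t(y^*)-g^2\le-g^2$.

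Consider the increment $\|y_{t+1}-z_{t+1}\|^2-\|y_t-z_t\|^2$. It is at most $-g^2$ on every matched transition, and hence on at least a $1-\beta$ fraction of trajectories from $K$. On the rest it is at most $g^2+2g(e_t+\epsilon)$, by the triangle inequality through $y^*$. Therefore

$$e_{t+1}^2-e_t^2\le-\tfrac12g^2+2\beta g(e_t+\epsilon)\le2\beta^2(e_t+\epsilon)^2\le\frac{e_t^2+\epsilon^2}{4H}.$$

It follows that $e_t^2+\epsilon^2\le2\exp(1/4)\,\epsilon^2$, so $e_t+\epsilon\le2.5\epsilon$ for all $t$. Both the query's true state and the nearest matched state lie within $2.5\epsilon$ of $y_t$. The reward error at step $t$ is thus at most $5\lambda_t\epsilon$, and summing over $t$ proves the theorem. ∎

## C Proofs of Section 6

### C.1 Comparison with erasures

For an integer $q\ge5$, let $Z$ take the value $k\in\{1,\dots,q-1\}$ with probability $\frac2q\sin^2(\pi k/q)$. Let $Q_0$ and $Q_1$ be the laws of $Z$ and $1+Z$. Since the sine is 1-Lipschitz,

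$$\sum_k\Big(\sqrt{Q_1(k)}-\sqrt{Q_0(k)}\Big)^2\le\frac{2\pi^2}{q^2}\le\eta:=\frac{20}{q^2}. \tag{5}$$

The next lemma is a special case of the comparison in [19]. We include a proof.

**Lemma 3.** Let $\theta$ and finitely many bits $X_e$ have any joint law. Let $Y_e=X_e+Z_e$, where the $Z_e$ are independent copies of $Z$. Let $\widetilde Y_e$ reveal $X_e$ with probability $\eta$ and be blank otherwise, independently for each $e$. Then $I(\theta;Y)\le I(\theta;\widetilde Y)$.

*Proof.* Put $Q_b=bQ_1+(1-b)Q_0$. By Cauchy–Schwarz, $(\sqrt{Q_0}+\sqrt{Q_1})^2\le Q_b/(b(1-b))$ pointwise. Let $\psi(b)=\eta\,\mathrm{Ent}(\mathrm{Ber}(b))-\mathrm{Ent}(Q_b)$, where $\mathrm{Ent}$ is Shannon entropy. By (5),

$$\psi''(b)=-\frac{\eta}{b(1-b)}+\sum_k\frac{(Q_1(k)-Q_0(k))^2}{Q_b(k)}\le0.$$

Let $W$ be the observations of all bits other than $e$, each of either kind. Jensen's inequality for $\psi$, applied to $b=\Pr(X_e=1\mid\theta,W)$ conditionally on $W$, gives

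$$I(\theta;Y_e\mid W)\le\eta\,I(\theta;X_e\mid W)=I(\theta;\widetilde Y_e\mid W).$$

By the chain rule, replacing $Y_e$ with $\widetilde Y_e$ does not decrease the information. Replace the observations one at a time. ∎

### C.2 Proof of Theorem 3

By rescaling distances and rewards, we may take $\epsilon=2$. Set

$$m=\frac n{CN},\quad q=\lceil36\sqrt{\ell m}\rceil,\quad M=100(nH)^2,\quad J=\Big\lfloor\frac{H-\ell-1}{\ell(\ell+2)}\Big\rfloor,\quad\Delta=1+\frac Jq.$$

We construct a random MDP indexed by a uniform $\theta\in\{A,B\}$. Every initial state will have value $\Delta$ if $\theta=A$, and value $0$ if $\theta=B$.

**Schedule.** The times $0,\dots,\ell-1$ form a *warm-up*. Then come $J$ epochs. Each has a *mixing phase* of $\ell(\ell+1)$ times followed by a *clearing phase* of $\ell$ times. The remaining times up to $H-1$, of which there is at least one, form the final epoch $J+1$. The state $s_H$ is constant.

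**Threads and groups.** There are $N$ blocks, built in the same way, and one dummy state. Within a block, a *thread* is a sequence of states, one for each time at which the thread is alive. The action of $\pi$ moves along threads and fixes the dummy state. A *group* consists of $M$ threads and belongs to side $A$ or side $B$.

During the warm-up each side has one group, except that at time $0$ only the group on side $\theta$ is alive. The initial state is uniform over the blocks and over that group.

At the start of each epoch, the existing group on each side is called *old*. In each epoch $j\le J$, each side also receives a *new* group. At the end of that epoch, side $\theta$ keeps its old group, the other side keeps its new group, and the remaining two groups die. The initial group on side $\theta$ therefore survives to the end.

**Distances between threads.** During the warm-up, distinct threads in a block are at distance $2$. Afterwards, distinct threads on the same side are at distance $1$.

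For each pair of threads $a,b$ on opposite sides of a block, draw an independent copy $Z_{ab}$ of $Z$. In epoch $j$ their distance is

$$1+\frac{j-1+X+Z_{ab}}q,\qquad X=\mathbb 1\{\text{exactly one of }a,b\text{ is new}\}. \tag{6}$$

A surviving pair has $X=1$ in epoch $j$ and $X=0$ in epoch $j+1$, so its distance does not change. In epoch $1$, the distance (6) is at most $2$. Different blocks, and the dummy state, are at distance $\Delta+1$ from one another. Thus no distance between living threads ever increases.

**Placement in a known metric space.** We now realize these distances in spaces that do not depend on the instance. All placements below are independent across times and blocks.

At a warm-up time, a block is a fixed set of $2M$ points ($M$ points at time $0$) at mutual distance $2$. The threads are placed by a uniformly random bijection.

At a time in epoch $j$, put $U=2Mq^{2M}$. The points of side $A$ are the vectors $x\in\{1,\dots,q\}^U$, and the points of side $B$ are the indices $k\in\{1,\dots,U\}$. Distinct points on one side are at distance $1$. The distance from $x$ to $k$ is $1+(j-1+x_k)/q$. This is a metric, because cross distances are at least $1$ and differ from one another by less than $1$.

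Let $M'\in\{M,2M\}$ be the number of living threads on each side. Take an $M'\times U$ array in which every vector of $\{1,\dots,q\}^{M'}$ occurs equally often as a column. Place the $A$-threads at its rows, which are distinct. Place each $B$-thread $b$ at its own column, chosen to equal $(X+Z_{ab})_a$. Enough such columns exist, since each vector occurs at least $2M$ times. Finally, permute the columns uniformly at random.

This placement has the following property:

> **(S)** The joint law of the positions of any given distinct threads depends only on their sides and the cross distances among them.

Indeed, in any subset of the rows, every pattern occurs equally often as a column. The configurations consisting of such rows and of distinct indices with prescribed cross entries form a single orbit under column permutations. The positions are uniform on that orbit.

**Rewards and extension.** The only nonzero reward is for following $\pi$ at time $H-1$. It equals $\Delta$ on side $A$, and $0$ on side $B$ and at the dummy state. It is 1-Lipschitz, because cross distances in epoch $J+1$ are at least $\Delta$.

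Embed the finite metric space of each time isometrically in a common sup-norm cube, by sending a point to its vector of distances and padding with zeros. A real 1-Lipschitz function $f$ on a subset extends to the cube by $x\mapsto\min_y\{f(y)+\|x-y\|_\infty\}$. Extend the reward and each coordinate of the transition maps in this way, clipping the transitions to the cube. This also defines successors for dying threads.

The identity representation is now stable on the whole cube. The initial states form $N$ sets of diameter $2$.

**The other action.** The second action gives reward $0$ and resets the state. With probability $1-16/C$ it leads to the dummy state. Otherwise it picks a uniform block, a uniform side, and a uniform index in $\{1,\dots,M\}$. It leads to the thread with that index in the following group on the chosen side:

- if it arrives in a mixing phase, the old or the new group, chosen by a fair coin;
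- if it arrives in a clearing phase, the group that will survive;
- otherwise, the only group.

Under $\pi$, each state of the initial threads has probability $1/(NM)$. Under the uniform behavior policy, at any time $t\ge1$, that state is visited and matched with probability at least

$$\frac12\cdot\frac{16}C\cdot\frac1{4NM}\cdot\frac12=\frac1{CNM}.$$

At $t=0$ the probability is $1/(2NM)$. So coverage holds with constant $C$.

**The skeleton.** Split each logged trajectory at its resets into *runs*. There are at most $nH$ runs. The *skeleton* records all actions and which runs are at the dummy state. For every other run it records the block, the index and, unless the run starts at time $0$, the side. The skeleton is independent of $\theta$, the fair coins, the offsets $Z_{ab}$ and the placements.

Call the skeleton *good* if all of the following hold:

1. Every run has at most $\ell$ states. This fails with probability at most $nH2^{-\ell}\le0.01$.
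2. At most $16m$ runs start in any block at any time $t\ge1$. Each count is binomial with mean $8m$, and $m\ge\ell$. So this fails with probability at most $NHe^{-8m/3}\le0.01$.
3. All runs have different indices. This fails with probability at most $(nH)^2/M=0.01$.

Fix a good skeleton. Runs that start at time $0$ end during the warm-up. Runs that start in a mixing phase end within that epoch, so no run outlives its thread.

Form a graph on the runs. Join two runs if they lie on opposite sides of one block and share a time after the warm-up. Its degrees are at most $(2\ell-1)16m\le32\ell m$.

Assign each edge $e$ to the epoch of its first shared time after the warm-up. The distance between its two runs is constant from then on, and by (6) it is equivalent to $Y_e=X_e+Z_e$. The $Z_e$ are independent, because distinct runs use distinct threads.

Warm-up positions are uniformly random distinct points, and rewards are determined by the skeleton. Together with (S), this shows that the data depend on $\theta$ only through $Y=(Y_e)$. By Lemma 3,

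$$I(\theta;\text{data})\le I(\theta;\widetilde Y).$$

**Percolation.** Each edge is revealed with probability $\eta$, and $32\ell m\eta\le1/2$. So the probability that some self-avoiding path of $\ell$ edges is entirely revealed is at most $nH2^{-\ell}\le0.01$.

Fix a set of revealed edges that contains no such path. We claim that the revealed bits are independent of $\theta$. In the final epoch they are all $0$. In an epoch $j\le J$, there are three kinds of run:

- *Inherited* runs started before the epoch. They are old.
- *Middle* runs start in the mixing phase. Their ages are independent fair coins, and they appear in no other epoch.
- *Closing* runs start in the clearing phase. They are old on side $\theta$ and new on the other side.

A path from an inherited run to a closing run must cover the whole mixing phase. It therefore has at least $\ell+1$ runs and $\ell$ edges. So no component of the revealed edges of epoch $j$ contains both an inherited run and a closing run.

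Changing $\theta$ flips the age of every closing run. In each component that contains a closing run, flip the coins of the middle runs as well. This preserves the law of the coins. It also preserves every revealed bit, since a bit records only whether two ages differ. Doing this in every epoch proves the claim.

**Conclusion.** For a good skeleton we have shown that $I(\theta;\text{data})\le0.01\log2$. By Pinsker's inequality, the two conditional laws of the data are within total variation $\sqrt{0.02\log2}<0.12$. Including bad skeletons, the distance is below $0.15$. Hence every test for $\theta$ errs with probability greater than $0.4$.

An estimate that is within less than $\Delta/2$ of the truth on more than half of the initial states identifies $\theta$. So does an estimate of the average value with error less than $\Delta/2$. Thus some instance forces error at least $\Delta/2$ with probability at least $0.4$.

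Finally, $J+1\ge H/(\ell+2)^2$ and $2\le q\le37\sqrt{\ell m}$. Therefore

$$\Delta\ge\frac12+\frac{J+1}q\ge c\Big(1+\frac H{\ell^{5/2}\sqrt m}\Big).\qquad∎$$

### C.3 Proof of Corollary 3

The first lower bound is Theorem 3. For the upper bound, apply Theorem 1 with $\delta=0.1$, fine scale $\epsilon$, and coarse scale $\epsilon(1+H\sqrt{480CLN/n})$. When $n\ge480CLN$, the quantity (2) is at most $0.1$. Since $L\le c\ell$, this proves the first claim.

For initial states in $[0,1]^d$, taking $h=\epsilon H^{-2/(d+2)}$ in Theorem 1 gives the exponent $2d/(d+2)=2-\frac4{d+2}$.

For the lower bound, use the construction above with $N=1$, $C=16$ and $\epsilon=M^{-1/d}$. Replace the $M$ states at time $0$ by an $\epsilon$-separated subset of $[0,1]^d$. The first transition remains nonexpansive, and the rest of the proof is unchanged. The error is then at least

$$c\,(nH)^{-2/d}\,H\,n^{-1/2}\,\ell^{-5/2}.$$

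This diverges when $n=H^a$ with $0<a<\frac{2d-4}{d+4}=2-\frac{12}{d+4}$. ∎

### C.4 Proof of Proposition 1

Let all states be independent and uniform on the grid $\{1/k,\dots,1\}^d$, whatever the actions. Draw $\theta$ uniformly from $\{1/3,2/3\}$. For each time and grid point, draw an independent bit $b_t(s)\sim\mathrm{Ber}(\theta)$.

Following $\pi$ gives reward $b_t(s)/k$, and the other action gives reward $0$. The stated Lipschitz condition holds, because the Wasserstein term vanishes and distinct grid points are at least $1/k$ apart.

Let $\mu$ follow $\pi$ with probability $1/(4\theta)$ where $b_t(s)=1$, and with probability $1/(4(1-\theta))$ elsewhere. These probabilities lie in $[3/8,3/4]$, so $C\le3$.

For either $\theta$, a first visit to a time–state pair shows a matched bit $1$ with probability $1/4$, a matched bit $0$ with probability $1/4$, and the other action otherwise. Some pair is visited twice with probability at most $n^2H/k^d\le0.001$. So every test for $\theta$ errs with probability at least $0.499$.

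The average value is $(H/k)\bar b$, where $\bar b$ is the mean of all the bits. By Chebyshev's inequality, $|\bar b-\theta|>1/12$ has probability at most $32/(Hk^d)\le0.032$. Outside this event, an estimate with error less than $H/(12k)$ identifies $\theta$. Hence the error is at least $H/(12k)$ with probability greater than $0.4$. ∎
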